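# Convergence analysis of kernel Canonical Correlation Analysis: a proof by exchanging one example

Claude

*Autonomous unpublished manuscript*

**Abstract** Hardoon and Shawe-Taylor (2009) bound the expected disagreement, on new data, between the two projections found by kernel Canonical Correlation Analysis. We give a short proof of their bound from first principles. Exchanging one training example for a fresh one yields a recursion for the moments of the covariance error, and summing a geometric series completes the argument. No Rademacher complexity, martingale or quoted concentration inequality is used. The conclusion is two-sided, does not require the norm of the weights to be fixed in advance, and shows that the data-dependent term of the original bound can be deleted.

**Keywords** Canonical Correlation Analysis · Exchangeable pairs · Kernel methods

## 1 Introduction

Canonical Correlation Analysis (CCA), due to Hotelling (1936), takes two views of an object and looks for projections under which they agree. Its kernel version, KCCA (Fyfe and Lai 2000; Akaho 2001; Bach and Jordan 2002), is flexible enough to find perfect agreement on a training set even when the views are unrelated. One therefore needs to know how much of the agreement carries over to new data.

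Hardoon and Shawe-Taylor (2009, Theorem 6) gave a finite sample answer. They write the squared distance between the projections as a linear function of quadratic features. They then apply three results from the theory of Rademacher complexity (Bartlett and Mendelson 2002): the general uniform deviation bound, the contraction inequality, and the complexity estimate for kernel classes.

A more direct proof can be assembled from work on empirical covariance matrices. Their error has been bounded using McDiarmid's inequality (Shawe-Taylor and Cristianini 2003; Zwald and Blanchard 2005), and using the Hilbert space inequality of Pinelis (1994), as in Rosasco et al. (2010). These are the simplest earlier routes that we know, and each leaves the main probabilistic work to a quoted theorem.

In this paper we show that no such theorem is needed. The calculation that gives the mean square of the covariance error, carried out with an extra weight, gives all of its even moments. We keep the quadratic features of Hardoon and Shawe-Taylor. The exchange of one example is the device of Stein (1972). Chatterjee (2007) used it to bound moments of real random variables, and Mackey et al. (2014) did so for random matrices. Our Lemma 2 is a Hilbert space version of their argument. The contribution is the resulting proof of the KCCA bound.

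Section 2 fixes notation and Sect. 3 states the bound to be proved. The whole proof is in Sect. 4. Section 5 compares it with the earlier routes and Sect. 6 concludes.

## 2 Background results

Let $S=\{x_1,\dots,x_\ell\}$ be drawn i.i.d. from a distribution $\mathcal D$. We write $\mathbb E_{\mathcal D}[f]$ for the mean of $f$ under $\mathcal D$ and $\hat{\mathbb E}[f]=\frac1\ell\sum_{i=1}^\ell f(x_i)$ for its sample mean. A plain $\mathbb E$ averages over all the random examples involved.

A prime denotes transposition. Matrices carry the Frobenius inner product $\langle P,Q\rangle=\operatorname{Tr}(P'Q)$, and $\|P\|$ always means the Frobenius norm. Feature spaces are real separable Hilbert spaces and feature maps are measurable. In infinite dimensions a matrix is an array with square-summable entries, and the proof reads the same.

The only named inequalities in the proof are those of Cauchy–Schwarz, Markov and Hölder. The last is needed in the following form: if $u,v\ge0$ are random variables with the same distribution, then

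$$
\mathbb E[u^jv^{q-j}]\le \mathbb E[u^q]\qquad(0\le j\le q). \tag{1}
$$

Throughout, $0^0=1$.

## 3 Canonical Correlation Analysis

The two views of $x$ are given by fixed feature maps $\phi_a(x)$ and $\phi_b(x)$, with kernels $\kappa_a$ and $\kappa_b$. We assume that

$$
\kappa_a(x,x)+\kappa_b(x,x)\le R
$$

for $\mathcal D$-almost every $x$. In particular, $R$ may be the maximum of the left side over the support of $\mathcal D$, as in the original theorem. From the sample, KCCA selects $k$ directions in each feature space, which form the columns of $\mathbf W_a$ and $\mathbf W_b$.

**Definition 1** (Hardoon and Shawe-Taylor 2009) The *pattern function* of $\mathbf W_a,\mathbf W_b$ is

$$
g_{a,b}(x)=\|\mathbf W_a'\phi_a(x)-\mathbf W_b'\phi_b(x)\|^2 .
$$

Their theorem states the following. Fix $A>0$ and $\delta\in(0,1)$. With probability greater than $1-\delta$, directions obtained from $S$ with $\|\mathbf W_a'\mathbf W_a+\mathbf W_b'\mathbf W_b\|\le A$ satisfy

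$$
\mathbb E_{\mathcal D}[g_{a,b}]\le\hat{\mathbb E}[g_{a,b}]
+\frac{4A}{\ell}\sqrt{\sum_{i=1}^\ell\big(\kappa_a(x_i,x_i)+\kappa_b(x_i,x_i)\big)^2}
+3RA\sqrt{\frac{\ln(2/\delta)}{2\ell}} . \tag{2}
$$

They also scale each projection to have empirical second moment one. We shall treat arbitrary directions, so this condition will not be needed.

## 4 CCA convergence analysis

We first separate the weights from the sample. Stack the two views as

$$
z(x)=\begin{pmatrix}\phi_a(x)\\-\phi_b(x)\end{pmatrix},\qquad
\mathbf W=\begin{pmatrix}\mathbf W_a\\ \mathbf W_b\end{pmatrix}.
$$

Then $\|z(x)\|^2\le R$ almost surely, and

$$
g_{a,b}(x)=\|\mathbf W'z(x)\|^2=\langle \mathbf W\mathbf W',z(x)z(x)'\rangle .
$$

Let $x_0$ be a fresh example from $\mathcal D$, independent of $S$, and put

$$
M_i=z(x_i)z(x_i)'\quad(0\le i\le \ell),\qquad
\Delta=\frac1\ell\sum_{i=1}^\ell\big(M_i-\mathbb E[M_0]\big).
$$

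Cyclicity of the trace gives $\|\mathbf W\mathbf W'\|=\|\mathbf W'\mathbf W\|$. Hence, by Cauchy–Schwarz, every choice of weights satisfies

$$
\big|\hat{\mathbb E}[g_{a,b}]-\mathbb E_{\mathcal D}[g_{a,b}]\big|
=|\langle\mathbf W\mathbf W',\Delta\rangle|
\le\|\mathbf W_a'\mathbf W_a+\mathbf W_b'\mathbf W_b\|\,\|\Delta\| . \tag{3}
$$

It remains to bound $\|\Delta\|$. We use only that the $M_i$ are i.i.d. and bounded, with

$$
\|M_1-M_0\|^2=\|z(x_1)\|^4+\|z(x_0)\|^4-2\big(z(x_1)'z(x_0)\big)^2\le2R^2 . \tag{4}
$$

**Lemma 2** *For every integer $q\ge0$,*

$$
\mathbb E\|\Delta\|^{q+2}\le(q+1)\,\frac{R^2}{\ell}\;\mathbb E\|\Delta\|^{q}.
$$

*Proof* Exchanging $x_0$ and $x_1$ preserves the joint distribution of the examples and turns $\Delta$ into $\tilde\Delta=\Delta-(M_1-M_0)/\ell$. Write $u=\|\Delta\|$ and $v=\|\tilde\Delta\|$. Then

$$
\begin{aligned}
\mathbb E[u^{q+2}]=\mathbb E\langle\Delta,u^q\Delta\rangle
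&=\mathbb E\big\langle M_1-\mathbb E[M_0],\,u^q\Delta\big\rangle
&&\text{(symmetry in }x_1,\dots,x_\ell)\\
&=\mathbb E\big\langle M_1-M_0,\,u^q\Delta\big\rangle
&&(M_0\text{ is independent of }\Delta)\\
&=\tfrac12\,\mathbb E\big\langle M_1-M_0,\,u^q\Delta-v^q\tilde\Delta\big\rangle
&&\text{(exchange }x_0\text{ and }x_1\text{, then average)}.
\end{aligned}
$$

Factorising $u^q-v^q$ and using $|u-v|\le\|\Delta-\tilde\Delta\|=\|M_1-M_0\|/\ell$, we have

$$
\|u^q\Delta-v^q\tilde\Delta\|
=\|u^q(\Delta-\tilde\Delta)+(u^q-v^q)\tilde\Delta\|
\le\frac{\|M_1-M_0\|}{\ell}\sum_{j=0}^q u^jv^{q-j}.
$$

Cauchy–Schwarz, (4) and (1) now give

$$
\mathbb E[u^{q+2}]\le\frac{R^2}{\ell}\sum_{j=0}^q\mathbb E[u^jv^{q-j}]
\le(q+1)\frac{R^2}{\ell}\,\mathbb E[u^q].\qquad\square
$$

The generalisation bound follows by summing these moments.

**Theorem 3** *Let $\delta\in(0,1)$. With probability greater than $1-\delta$ over $S$, simultaneously for all $k$, $\mathbf W_a$, $\mathbf W_b$ and $A$ with $\|\mathbf W_a'\mathbf W_a+\mathbf W_b'\mathbf W_b\|\le A$,*

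$$
\big|\mathbb E_{\mathcal D}[g_{a,b}]-\hat{\mathbb E}[g_{a,b}]\big|
\le 2RA\sqrt{\frac{\ln(2/\delta)}{\ell}} . \tag{5}
$$

*In particular,* (2) *holds.*

*Proof* If $R=0$ then $\Delta=0$ almost surely and (3) suffices, so let $R>0$. Iterating Lemma 2 from $q=0$ gives, for every $p\ge1$,

$$
\mathbb E\|\Delta\|^{2p}\le1\cdot3\cdots(2p-1)\Big(\frac{R^2}{\ell}\Big)^p
<p!\,\Big(\frac{2R^2}{\ell}\Big)^p . \tag{6}
$$

Therefore

$$
\mathbb E\exp\Big(\frac{\ell\|\Delta\|^2}{4R^2}\Big)
=\sum_{p\ge0}\frac{\mathbb E\|\Delta\|^{2p}}{p!}\Big(\frac{\ell}{4R^2}\Big)^p
<\sum_{p\ge0}2^{-p}=2 .
$$

By Markov's inequality, the exponential is at least $2/\delta$ with probability less than $\delta$. Outside that event $\|\Delta\|<2R\sqrt{\ln(2/\delta)/\ell}$, and (3) gives (5) for all weights at once.

Since $2<3/\sqrt2$, the right side of (5) is at most the last term of (2). The middle term of (2) is non-negative, so (2) follows. $\square$

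The event in the theorem depends only on $\Delta$. We may therefore take $A$ to be the norm of $\mathbf W_a'\mathbf W_a+\mathbf W_b'\mathbf W_b$ observed after training and re-normalisation. We may also compare any number of regularisation parameters on the same sample without a union bound. This covers the use of the bound for model selection proposed by Hardoon and Shawe-Taylor.

*Remark 4* Although it is not needed for (2), the same moments improve the factor $2$ in (5) to $\sqrt2$. The first inequality in (6) gives $\mathbb E\cosh(\lambda\|\Delta\|)\le\exp(\lambda^2R^2/(2\ell))$, by comparing power series. For $t>0$, take $\lambda=\ell t/R^2$ and use $e^s<2\cosh s$ and Markov's inequality. This yields $\Pr(\|\Delta\|\ge t)<2\exp(-\ell t^2/(2R^2))$.

## 5 Comparison with earlier proofs

All the routes below start by writing $g_{a,b}$ as a linear function of quadratic features. They differ in the work that follows.

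*The original proof.* This passes to a clipped loss class and bounds its Rademacher complexity. The theorems it quotes contain two applications of McDiarmid's inequality, symmetrisation with a second sample and random signs, the contraction inequality, and a second moment calculation. Of these, only a moment calculation remains in Sect. 4.

*Bounded differences.* The method of Shawe-Taylor and Cristianini (2003) and Zwald and Blanchard (2005) has two stages. It bounds $\mathbb E\|\Delta\|$ through a second moment, and then shows that $\|\Delta\|$ is close to its mean by the inequality of McDiarmid (1989). Combined with (4), it gives $\|\Delta\|\le R(1+\sqrt{\ln(1/\delta)})/\sqrt\ell$ with probability at least $1-\delta$. This also leads to (2), and for small $\delta$ it is sharper than our bounds. The second stage, however, rests on a Doob martingale, Hoeffding's lemma and the optimisation of an exponential bound. In our proof the first stage is the case $q=0$ of Lemma 2, and letting $q$ vary removes the second stage.

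*Vector-valued martingales.* Given (3) and (4), the bound (5) also follows from Theorem 3.5 of Pinelis (1994), which then carries all of the difficulty. Pinelis uses a differential inequality for the hyperbolic cosine of the norm to construct a supermartingale. Juškevičius and Šileikis (2026) recently obtained an elementary proof in Euclidean spaces, by showing that collinear two-point increments are extremal and comparing inductively with a sum of random signs. Both arguments treat general martingales, one increment at a time. For an i.i.d. sample, symmetry lets a single example stand for all of them, so that one exchange and the factorisation of $u^q-v^q$ are enough.

## 6 Conclusions

We have proved the KCCA bound of Hardoon and Shawe-Taylor in three steps: Cauchy–Schwarz removes the weights, exchanging one example bounds the moments of the covariance error, and a geometric series turns these moments into a tail bound. The proof holds in finite and infinite dimensions. It also shows that the last term of (2) alone bounds the gap between training and test error, in both directions and for all weights at once.
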